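# Gaussian Mixtures Exploit Graphical Structure by Violating It

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine, up to logarithmic factors, how many Gaussian components are needed to approximate a smooth density with graphical structure. Suppose that a density on $\mathbb R^d$ has a $\beta$-smooth logarithm and is Markov with respect to a graph whose largest clique has $k$ vertices. We show that a mixture of $S$ Gaussians approximates it with Hellinger error $S^{-\beta/k}$. This exponent does not involve $d$, and it is optimal. The bound extends to products of functions of $k$ linear forms and to their marginals. As a consequence, penalised maximum likelihood over Gaussian mixtures attains the minimax rate $n^{-\beta/(2\beta+k)}$ without knowledge of the structure or the smoothness. Two natural restrictions remove the whole gain. The optimal error is $S^{-\beta/d}$ when the component covariances are proportional, even if the target has independent coordinates. For every decomposable graph, it is also $S^{-\beta/d}$ when the mixture must obey the conditional independences of the graph.

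## 1 Introduction

A Gaussian mixture with few components is cheap to store, evaluate, marginalise and simulate. A density with a sparse conditional independence graph can be estimated far more accurately than a general smooth density. Battey and Liu (2013) sought one estimator with both advantages. They regarded mixture models as unable to use such structure, and so proposed to fit a structured pilot estimate and project it onto mixtures of at most $n+1$ components, spherical Gaussians in their implementation. They also argued, from a log-concave example, that the final mixture should not be forced to have the structure of the pilot. Their theory does not show that the accuracy of the pilot survives the projection. Whether it can survive depends on how many Gaussians a structured density needs.

Existing results for smooth targets have exponents that deteriorate with $d$. The benchmarks are $S^{-\beta/d}$ for approximation and $n^{-\beta/(2\beta+d)}$ for estimation (Kruijer et al., 2010; Shen et al., 2013; see also Nguyen et al., 2025). Faster rates are known when the target is itself a location mixture (Li and Barron, 1999; Saha and Guntuboyina, 2020; Ma et al., 2024) or lies near a manifold (Berenfeld et al., 2024).

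Structured densities have been handled by other methods. These include forest estimators (Liu et al., 2011), model selection for composite functions (Baraud and Birgé, 2014), and tournaments and neural networks (Vandermeulen et al., 2024). Kwon et al. (2025) and Fan et al. (2025) proved that diffusion models attain $n^{-\beta/(2\beta+k)}$, up to logarithms, when the density is bounded below on a cube and has an unknown factorisation into $k$-variate functions.

We show that Gaussian mixtures attain this rate too, on a larger class, and we identify restrictions that prevent them from doing so. Table 1 summarises the results, each entry being both an upper and a lower bound. To our knowledge, neither the exponent $\beta/k$ for mixtures nor its separation from the last two rows was previously known.

**Table 1.** Approximation of $\beta$-smooth densities that are Markov to a decomposable graph with $d$ vertices and largest clique of size $k$. Logarithmic factors are omitted.

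| Mixture class | Error with $S$ components | Components needed for error $n^{-\beta/(2\beta+k)}$ |
|---|---|---|
| Arbitrary covariances | $S^{-\beta/k}$ | $n^{k/(2\beta+k)}$ |
| Diagonal covariances | $S^{-\beta/k}$ | $n^{k/(2\beta+k)}$ |
| Equal or proportional covariances | $S^{-\beta/d}$ | $n^{d/(2\beta+k)}$ |
| Arbitrary covariances, mixture Markov to the graph | $S^{-\beta/d}$ | $n^{d/(2\beta+k)}$ |

## 2 Mixture estimators for structured densities

### 2.1 Notation

Let $Y_1,\dots,Y_n$ be independent with density $f_0$ on $\mathbb R^d$. Write $\phi(\cdot;\mu,\Sigma)$ for a Gaussian density, $\phi_\sigma=\phi(\cdot;0,\sigma^2I)$ in any dimension, and $\Phi$ for the standard normal distribution function. The centred Euclidean ball of radius $R$ is $B_R$. The Hellinger distance is given by $h^2(f,g)=\frac12\int(\sqrt f-\sqrt g)^2$, so that $\|f-g\|_1\le2\sqrt2\,h(f,g)$.

Let $\underline\beta$ be the largest integer strictly below $\beta>0$. The norm $\|u\|_{C^\beta(U)}$ is the least number that bounds, on $U$, the partial derivatives of $u$ of orders $0,\dots,\underline\beta$ and the $(\beta-\underline\beta)$-Hölder constants of those of order $\underline\beta$.

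Let $G$ be a graph on $V=\{1,\dots,d\}$. A positive density is *Markov to $G$* if it is a product of positive functions of subvectors $x_K$, with each $K$ a clique. By the Hammersley–Clifford theorem this is equivalent to the usual conditional independences (Lauritzen, 1996). For $\Gamma\subset V$, the set $\partial\Gamma$ consists of the vertices outside $\Gamma$ with a neighbour in $\Gamma$.

**Table 2.** Mixture classes.

| Symbol | Meaning |
|---|---|
| $\mathcal F^S$ | Densities $\sum_{s\le S}\pi_s\phi(\cdot;\mu_s,\Sigma_s)$ with $\pi_s\ge0$ |
| $\mathcal F^S_{\rm diag}$ | Those with every $\Sigma_s$ diagonal |
| $\mathcal F^S_{\rm prop}$ | Those with $\Sigma_s=\lambda_s\Sigma$ for some matrix $\Sigma$ and scalars $\lambda_s$ |
| $\mathcal F^S_G$ | Those that are Markov to $G$ |
| $\mathcal M^S_n$ | Those with $n^{-2}I\preceq\Sigma_s\preceq n^2I$ |

Positive constants $c,C$ may change from line to line. They depend only on $\beta,k,d$ and the parameter $L$ of Condition 1 below. We write $a\lessapprox b$ for $a\le Cb(\log t)^C$, where $t\ge3$ is whichever of $S$, $N$ and $n$ is under discussion.

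### 2.2 Motivation

We consider densities of the form
$$
f(x)=\mathbf 1_D(x)\exp\Bigl\{\sum_{m=1}^Mu_m(A_mx)\Bigr\},\qquad u_m:\mathbb R^k\to\mathbb R, \tag{2.1}
$$
where the $A_m$ are linear maps and $D$ is a polyhedron or the whole space.

**Example 2.1.** In a Markov random field each $A_m$ selects a clique, so forests have $k\le2$. Independent component models have $k=1$ with unknown $A_m$. So do projection pursuit densities (Friedman et al., 1984), for which $M$ may exceed $d$.

**Example 2.2.** The observations of a hidden Markov chain with real states generally have no conditional independences. Their density is nevertheless a marginal of (2.1) with $k=2$.

A product of Gaussian functions of linear forms is again a Gaussian function. One may therefore approximate each factor of (2.1) by a sum of Gaussians and multiply out, but the numbers of terms multiply as well. The classical remedy is to expand each factor over scales and discard products of several fine-scale terms (Smolyak, 1963). This has been done with Gaussian kernels (Georgoulis et al., 2013; Hubbert et al., 2022), and Scholz and Yserentant (2017) exploit closure under products in approximating wavefunctions. Those expansions have signed coefficients and do not give mixtures.

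Our starting point, Proposition A.1, is an exact expansion of a smooth positive function over scales in which every term is a *nonnegative* Gaussian mixture. The term at scale $\sigma$ has relative size $O(\sigma^\beta)$, for any $\beta$. A product of terms at scales $\sigma_1,\dots,\sigma_M$ then has relative size $O((\prod_m\sigma_m)^\beta)$ and needs about $(\prod_m\sigma_m)^{-k}$ components. Discarding the products with $\prod_m\sigma_m<1/N$ leaves a mixture with about $N^k$ components and error about $N^{-\beta}$.

The retained components have very different shapes, and the truncation destroys the factorisation. Section 3 shows that both features are necessary.

### 2.3 Construction of the estimators

We study three estimators, all taken to be measurable. Log-likelihood criteria need only be maximised to within $1$.

The first is the projection of Battey and Liu, with Hellinger distance in place of least squares and with free covariances. Given a pilot density $\widehat f^P$, let $\widehat f^*\in\mathcal F^S$ minimise $h(\widehat f^P,\cdot)$ to within $1/n$.

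The second needs no pilot. Let $(\widehat S,\widehat f^{\rm pen})$ maximise
$$
\sum_{i=1}^n\log g(Y_i)-\lambda S\log n\qquad\text{over }1\le S\le n,\ g\in\mathcal M_n^S. \tag{2.2}
$$

The third maximises a concave function over a convex set. For $0<v\le1$, let $\mathcal C_v$ consist of all mixtures of $\phi(\cdot;\mu,\Sigma)$, with arbitrary mixing law, over
$$
\mu\in\mathbb R^d,\qquad \Sigma\text{ diagonal},\qquad \Sigma\preceq I,\qquad \det\Sigma\ge v^2 .
$$
Let $\widehat f_v$ maximise the likelihood over $\mathcal C_v$. This is a nonparametric maximum likelihood estimator in which the usual floor on the variances is replaced by a floor on their product. By Lindsay (1983), it can be chosen with at most $n$ components.

### 2.4 Statistical properties

**Condition 1** [on a density $f$ on $\mathbb R^{d'}$]. The density has the form (2.1), where

1. $M\le L$, and each $A_m$ is a $k\times d'$ matrix of operator norm at most $1$;
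2. $\|u_m\|_{C^\beta(B_R)}\le LR^L$ for all $R\ge1$;
3. $\sum_mu_m(A_mx)\le L-|x|^{1/L}$ for all $x\in\mathbb R^{d'}$;
4. $D$ is an intersection of at most $L$ half-spaces, possibly none.

We use three classes of targets, with $L\ge1$.

- $\mathcal P(\beta,k,L)$ consists of the convex combinations of at most $L$ densities on $\mathbb R^d$, each a marginal of a density satisfying Condition 1 with $d\le d'\le d+L$.
- $\mathcal P_{\rm ax}(\beta,k,L)$ is the subclass in which $D=\mathbb R^{d'}$ and each $A_m$ selects at most $k$ coordinates, any remaining rows being zero.
- $\mathcal P_G(\beta,L)$ consists of the densities satisfying Condition 1 with $d'=d$, $D=\mathbb R^d$, and each $A_m$ selecting a clique of $G$. Here $k$ is the size of the largest clique.

For large $L$, the first class contains the densities on a cube studied by Kwon et al. (2025) and Fan et al. (2025). To see this, extend the logarithms of the factors beyond the cube, and add univariate terms that vanish on the cube and decrease quadratically far from it.

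**Theorem 2.1.** *For every $f_0\in\mathcal P(\beta,k,L)$ and $S\ge3$ there is $g\in\mathcal F^S$ with*
$$
h(f_0,g)\lessapprox S^{-\beta/k}.
$$
*If $f_0\in\mathcal P_{\rm ax}(\beta,k,L)$, one may take $g\in\mathcal F^S_{\rm diag}$.*

It follows that projection onto far fewer than $n$ components preserves the accuracy of a structured pilot.

**Corollary 2.2.** *For $S=\lceil n^{k/(2\beta+k)}(\log n)^C\rceil$ with $C$ large enough, uniformly over pilots and over $f_0\in\mathcal P(\beta,k,L)$,*
$$
h(f_0,\widehat f^*)\le2h(f_0,\widehat f^P)+o\bigl(n^{-\beta/(2\beta+k)}\bigr).
$$

The next two theorems show that the pilot is unnecessary.

**Theorem 2.3.** *There is $\lambda=\lambda(d)$ such that the estimator (2.2) satisfies, for all $\beta$, $k$ and $L$, uniformly over $f_0\in\mathcal P(\beta,k,L)$,*
$$
\mathbb E\,h^2(f_0,\widehat f^{\rm pen})\lessapprox n^{-2\beta/(2\beta+k)},\qquad \mathbb E\,\widehat S\lessapprox n^{k/(2\beta+k)} .
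$$

**Theorem 2.4.** *With $v=n^{-k/(2\beta+k)}$, uniformly over $f_0\in\mathcal P_{\rm ax}(\beta,k,L)$,*
$$
\mathbb E\,h^2(f_0,\widehat f_v)\lessapprox n^{-2\beta/(2\beta+k)} .
$$

**Remark 2.5.** For $k\le d$ and large $L$, the risk bounds are minimax up to logarithms. This follows from the classical lower bound for a single $k$-variate factor (see Tsybakov, 2009, for the method). Neither estimator uses the graph. The estimator (2.2) also needs no knowledge of $\beta$, $k$, the maps $A_m$, the support or the latent variables.

## 3 Discussion

We now examine two restrictions on the mixture. In this section $L\ge L_0(\beta,d)$ and $S\ge3$. The lower bounds place no bounds on the means, weights or variances.

### 3.1 Mixtures with proportional covariances

The class $\mathcal F^S_{\rm prop}$ contains all spherical mixtures and all mixtures with a common covariance. It cannot exploit even full independence.

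**Theorem 3.1.** *For each $S$ there is a product density $f_0$, belonging to $\mathcal P_G(\beta,L)$ for every $G$, such that*
$$
\inf_{g\in\mathcal F^S_{\rm prop}}\|f_0-g\|_1\ge c\,S^{-\beta/d}(\log S)^{-\beta}.
$$

### 3.2 Mixtures constrained to obey the graph

An *elimination scheme* for $G$ consists of maximal cliques $K_1,\dots,K_q$ and nonempty sets $V_i\subset K_i$ with the following property. Writing $E_i=V_1\cup\dots\cup V_{i-1}$,
$$
K_i\cap E_i=\emptyset,\qquad K_i\not\subset\partial\Gamma\ \text{ for every connected component }\Gamma\text{ of }E_i . \tag{3.1}
$$
Let $\tau(G)$ be the largest value of $\sum_i|V_i|$ over all schemes. Proposition A.2 shows that $\tau(G)=d$ for every decomposable graph. It also gives $\tau(G)\ge d-\sqrt d$ for a square lattice, and $\tau(G)\ge d/(\Delta+1)$ for any graph of maximum degree $\Delta$.

**Theorem 3.2.** *For every graph $G$, with largest clique of size $k$,*
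$$
\sup_{f_0\in\mathcal P_G(\beta,L)}\ \inf_{g\in\mathcal F^S}\|f_0-g\|_1\ge c\,S^{-\beta/k}(\log S)^{-\beta}, \tag{3.2}
$$
$$
\sup_{f_0\in\mathcal P_G(\beta,L)}\ \inf_{g\in\mathcal F^S_G}\|f_0-g\|_1\ge c\,S^{-\beta/\tau(G)}(\log S)^{-\beta}. \tag{3.3}
$$

The proof of (3.3) sorts the components by their dependence on $x_{V_1}$, then on $x_{V_2}$, and so on. Exact conditional independence forces every group of components, however small its weight, to reproduce the interaction on the next clique. Each group must therefore split into many subgroups, and the counts multiply.

**Corollary 3.3.** *Let $G$ be decomposable. Up to logarithmic factors, the worst-case approximation error over $\mathcal P_G(\beta,L)$, in Hellinger or $\mathbb L_1$ distance, is $S^{-\beta/k}$ for $\mathcal F^S$ and $\mathcal F^S_{\rm diag}$, and $S^{-\beta/d}$ for $\mathcal F^S_{\rm prop}$ and $\mathcal F^S_G$.*

Decomposability is used only in the lower bound for $\mathcal F_G^S$.

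### 3.3 Consequences for estimation

The lower bounds are deterministic, so they apply to any estimator with values in the class concerned. For decomposable $G$, an estimator in $\mathcal F^{n+1}_{\rm prop}$ or $\mathcal F_G^{n+1}$ has worst-case error at least $cn^{-\beta/d}(\log n)^{-\beta}$. This is polynomially worse than the minimax rate once $d>2\beta+k$.

For example, a Markov chain with $d=30$ and $\beta=2$ can be estimated at rate $n^{-1/3}$ using about $n^{1/3}$ Gaussians. A mixture that is itself a Markov chain needs about $n^5$ components for the same accuracy, and a spherical mixture needs at least as many.

The advice of Battey and Liu not to constrain the final mixture is thus justified for graphical structure. Their spherical implementation, however, cannot retain the rate of a good graphical pilot in high dimension.

### 3.4 Further concerns

The constants and the powers of the logarithm depend on $d$ and on the number of factors. Exponential dependence of the number of components on $d$ is unavoidable (Proposition A.3).

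Condition 1 excludes zeros inside $D$ and polynomial tails. Theorem 2.3 concerns a global maximiser, and we make no claim about the EM algorithm. Theorem 3.2 counts components, and a Markov mixture might be stored more compactly in product form. For graphs with $\tau(G)<d$, we show only that the exponent for $\mathcal F^S_G$ lies between $\beta/d$ and $\beta/\tau(G)$.

## A Further propositions

The operators $I-(I-T)^r$ used below are the standard iterated bias corrections. Kruijer et al. (2010) use such corrections for mixtures at a single scale. Naulet and Rousseau (2016) use signed multiscale Gaussian expansions in regression.

**Proposition A.1.** *There are $c_0\in(0,1]$ and $C$, depending only on $\beta$ and $k$, with the following property. Let $\rho\ge1$, $\|u\|_{C^\beta(\mathbb R^k)}\le\rho$ and $\psi=e^u$. Put $\beta'=\min\{\beta,1\}$ and $\sigma_j=c_0\rho^{-1/\beta'}2^{-j/2}$. Then there are functions $\nu_j\ge0$ such that*
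$$
\psi=\sum_{j\ge0}\phi_{\sigma_j}*\nu_j,\qquad \max\{\nu_j,\ \phi_{\sigma_j}*\nu_j\}\le C2^{-j\beta/2}\psi .
$$

*Proof.* Replace $u$ by $u(\rho^{-1/\beta'}\cdot)$, so that $\sigma_j=c_02^{-j/2}$. The derivatives of $u$ of orders $1,\dots,\underline\beta$, and the Hölder constants at order $\underline\beta$, are now at most $1$. Hence $|u(y+t)-u(y)|\le C|t|^{\beta'}$, and $t\mapsto\psi(y+t)/\psi(y)$ is bounded in $C^\beta(B_1)$ uniformly in $y$.

Let $p_y$ be the Taylor polynomial of $\psi(y+\cdot)$ of degree $\underline\beta$. Treating $|t|\le1$ and $|t|>1$ separately gives
$$
|\psi(y+t)-p_y(t)|\le C|t|^\beta e^{C|t|}\psi(y),\qquad |\psi(y+t)-\psi(y)|\le C|t|^{\beta'}e^{C|t|}\psi(y).
$$

Let $T_{(\sigma)}$ denote convolution with $\phi_\sigma$, and fix an integer $r>\beta/2$. The operator $I-T_{(\sigma)}$ lowers the degree of a polynomial by at least two, so its $r$th power annihilates $p_y$. Expanding this power binomially, we obtain for $\sigma\le1$
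$$
|(I-T_{(\sigma)})^r\psi|\le C\sigma^\beta\psi,\qquad |(I-T_{(\sigma)})\psi|\le C\sigma^{\beta'}\psi. \tag{A.1}
$$
Take $c_0$ small enough that $\psi/2\le T_{(\sigma)}\psi\le2\psi$ for all $\sigma\le c_0$.

Write $T_j=T_{(\sigma_j)}$, so that $T_{j-1}=T_j^2$. Define
$$
w_0=\sum_{i=0}^{r-1}(I-T_0)^i\psi,\qquad w_j=\sum_{i=1}^r\binom ri T_j^{i-1}(I-T_j)^r\psi\quad(j\ge1).
$$
Then $T_0w_0=\psi-(I-T_0)^r\psi$, and for $j\ge1$,
$$
T_jw_j=\{(I+T_j)^r-I\}(I-T_j)^r\psi=(I-T_{j-1})^r\psi-(I-T_j)^r\psi .
$$
The series $\sum_jT_jw_j$ telescopes, and by (A.1) its sum is $\psi$. Also $|w_0-\psi|\le C_1c_0^{\beta'}\psi$ and $|w_j|\le C_1\sigma_j^\beta\psi$ for $j\ge1$, with $C_1$ independent of $c_0$.

We remove the signs by moving a little of the coarsest term to each finer scale. Let $a_j=2C_1\sigma_j^\beta$ and
$$
\nu_j=w_j+a_jT_j^{2^j-1}\psi\quad(j\ge1),\qquad \nu_0=w_0-\Bigl(\sum_{j\ge1}a_j\Bigr)\psi .
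$$
Since $T_j^{2^j}=T_0$, we have $\sum_jT_j\nu_j=\sum_jT_jw_j=\psi$.

The operator $T_j^{2^j-1}$ is a Gaussian convolution at a scale below $c_0$. Therefore $0\le\nu_j\le5C_1\sigma_j^\beta\psi$ for $j\ge1$. For $c_0$ small we also have $0\le\nu_0\le2\psi$. Applying $T_j$ at most doubles these upper bounds. ∎

**Proposition A.2.** *(i) If $G$ is decomposable, then $\tau(G)=d$. (ii) For any $G$, $\tau(G)$ is at least the size of any independent set, and hence at least $d/(\Delta+1)$ when the maximum degree is $\Delta$. (iii) For the square lattice with $d$ vertices, $\tau(G)\ge d-\sqrt d$.*

*Proof.* (i) Let $K_1,\dots,K_q$ be a minimal family of maximal cliques covering $V$, and put $V_i=K_i\setminus\bigcup_{j>i}K_j$. These sets are nonempty, they partition $V$, and $K_i\cap E_i=\emptyset$.

A decomposable graph has a junction tree: a tree on its maximal cliques in which those containing any given vertex form a subtree (Lauritzen, 1996). Let $\Gamma$ be connected and disjoint from $K_i$. The maximal cliques meeting $\Gamma$ form a subtree avoiding $K_i$, so they lie in the branch of a single neighbour $K'$ of $K_i$. A vertex of $K_i\cap\partial\Gamma$ belongs both to $K_i$ and to a clique of that branch, hence to $K'$. Since $K_i\not\subset K'$, (3.1) holds.

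(ii) Let the $V_i$ be the singletons of the independent set, and let $K_i$ be any maximal clique containing $V_i$. The vertex of $V_i$ has no neighbour in $E_i$, which gives both parts of (3.1).

(iii) List the vertices of all rows but the last, row by row from the top. Let $V_i$ consist of the $i$th vertex, and let $K_i$ be the edge joining it to the vertex below. The lower vertex is outside $E_i$ and has no neighbour in $E_i$. ∎

**Proposition A.3.** *If $f_1$ is a non-Gaussian density on $\mathbb R$, there is $\varrho<1$ such that $1-h^2(f_1^{\otimes d},g)\le\sqrt S\varrho^d$ for all $d$, $S$ and $g\in\mathcal F^S$.*

*Proof.* The Gaussian densities form a closed set under $h$, so $\varrho=\sup_{\mu,\sigma}\int\sqrt{f_1\phi(\cdot;\mu,\sigma^2)}<1$. Conditional laws of a Gaussian are Gaussian. Integrating one coordinate at a time therefore gives $\int\{f_1^{\otimes d}\phi(\cdot;\mu,\Sigma)\}^{1/2}\le\varrho^d$. Now use subadditivity of the square root and $\sum_s\sqrt{\pi_s}\le\sqrt S$. ∎

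## B Proofs

### B.1 Definitions and preliminary lemmata

Fix $\rho\ge1$. Let $\sigma>0$, let $U\subset\mathbb R^k$ be bounded, and let $\nu$ be a bounded nonnegative function or a probability measure. With $\delta=\sigma/\rho$, define
$$
\mathcal L_{\sigma,U}\nu=\delta^k\sum_z(\phi_{\sigma/\sqrt2}*\nu)(z)\,\phi_{\sigma/\sqrt2}(\cdot-z),
$$
where $z$ runs over the points of $\delta\mathbb Z^k$ within distance $\rho\sigma$ of $U$. This is a finite sum of Gaussians with nonnegative coefficients. The dimension $k$ is arbitrary in this definition and in the next lemma.

**Lemma B.1.** *We have $\mathcal L_{\sigma,U}\nu\le(1+2^ke^{-\rho^2})\,\phi_\sigma*\nu$ on $\mathbb R^k$, and*
$$
|\mathcal L_{\sigma,U}\nu-\phi_\sigma*\nu|\le Ce^{-\rho^2/2}\|\phi_{\sigma/\sqrt2}*\nu\|_\infty\quad\text{on }U .
$$

*Proof.* Since $2\sum_{l\ge1}e^{-\pi^2l^2\rho^2/2}\le e^{-\rho^2}$, Poisson summation in each coordinate gives
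$$
\Bigl|\delta^k\sum_{z\in\delta\mathbb Z^k}\phi_s(y-z)-1\Bigr|\le2^ke^{-\rho^2}\qquad(y\in\mathbb R^k,\ s\ge\sigma/2). \tag{B.1}
$$
We also have the identity
$$
\phi_{\sigma/\sqrt2}(y-z)\,\phi_{\sigma/\sqrt2}(z-t)=\phi_\sigma(y-t)\,\phi_{\sigma/2}\bigl(z-(y+t)/2\bigr).
$$
Sum it over the whole lattice and integrate against $\nu$. By (B.1), the untruncated version of $\mathcal L_{\sigma,U}\nu$ equals $\phi_\sigma*\nu$ up to relative error $2^ke^{-\rho^2}$. This proves the first claim.

For $y\in U$, every omitted point has $|y-z|>\rho\sigma$, so that $\phi_{\sigma/\sqrt2}(y-z)\le2^{k/2}e^{-\rho^2/2}\phi_\sigma(y-z)$. A second use of (B.1) bounds the omitted terms. ∎

**Lemma B.2.** *Let $e^{-\rho}\le\epsilon\le1$. There is a nonnegative combination $H$ of at most $C\rho^3$ univariate Gaussians, with inverse variances at most $32\rho^2\epsilon^{-2}$, such that $H\le C$ on $\mathbb R$ and*
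$$
|H(y)-\mathbf 1\{y>0\}|\le C\epsilon\qquad\text{for }y\in(-\infty,0]\cup[\epsilon,1/\epsilon].
$$

*Proof.* Let $\omega(y)=\Phi(\rho(y-1))-\Phi(\rho(y/2-1))$. Then $\omega=\phi_{1/\rho}*b$, where $b(t)=\mathbf 1\{t\ge1\}-\Phi(\rho(t-2)/\sqrt3)$. The function $\bar b=b\mathbf 1_{[1,3]}$ takes values in $[0,1]$ and satisfies $|b-\bar b|\le e^{-\rho^2/6}$.

Put $\omega^*=\mathcal L_{1/\rho,[0,4]}\bar b$. Outside $[0,4]$ we have $\phi_{1/\rho}*\bar b\le e^{-\rho^2/2}$. The two parts of Lemma B.1 therefore give $\|\omega^*-\omega\|_\infty\le Ce^{-\rho^2/6}$.

Let $i_0=\lceil\log_2(2/\epsilon)\rceil\le C\rho$ and $H(y)=\sum_{|i|\le i_0}\omega^*(2^iy)$. By telescoping, $H(y)$ differs from
$$
\Phi\bigl(\rho(2^{i_0}y-1)\bigr)-\Phi\bigl(\rho(2^{-i_0-1}y-1)\bigr)
$$
by at most $C\rho e^{-\rho^2/6}\le C\epsilon$. The bounds on $H$ follow from $\Phi(-t)\le e^{-t^2/2}$ for $t\ge0$. Finally, $\omega^*$ has at most $C\rho^2$ terms, each of inverse variance $2\rho^2$, and $2^{i_0}\le4/\epsilon$. ∎

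**Lemma B.3.** *Let $N\ge3$.*

*(a) For $f_0\in\mathcal P(\beta,k,L)$ there is a Gaussian mixture $g$ with $\lessapprox N^k$ components and $h(f_0,g)\lessapprox N^{-\beta}$. Its covariances satisfy $\Sigma\preceq I$ and $\|\Sigma^{-1}\|\lessapprox N^2+N^{4\beta}$. For $f_0\in\mathcal P_{\rm ax}(\beta,k,L)$ they are diagonal and satisfy $\det\Sigma^{-1}\lessapprox N^{2k}$.*

*(b) For $f_0\in\mathcal P_G(\beta,L)$ there is a Gaussian mixture $g$, Markov to $G$, with $\lessapprox N^d$ components of equal covariance and $h(f_0,g)\lessapprox N^{-\beta}$.*

*Proof.* (a) Marginalisation does not increase $h$ and preserves the stated properties of the covariances. Also, $h^2$ is jointly convex. It therefore suffices to treat one density $f=\mathbf 1_D\bar f$ on $\mathbb R^{d'}$ satisfying Condition 1, where $\bar f$ is the exponential in (2.1). We may assume that $N$ is large.

**Localisation.** Put $\epsilon=N^{-2\beta}$. By Condition 1(3), there is $1\le R\lessapprox1$ such that $\bar f$ has mass at most $\epsilon$ outside $Q=[-R,R]^{d'}$. Let $Q'=[-R-2,R+2]^{d'}$ and $R'=\sqrt{d'}(R+2)$.

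Multiplying $u_m$ by a smooth cutoff gives a function $\tilde u_m$ that equals $u_m$ on $B_{R'}$ and has $\|\tilde u_m\|_{C^\beta(\mathbb R^k)}\lessapprox1$. Choose $\rho\lessapprox1$ exceeding these norms, $R'$ and $\log(1/\epsilon)$. Then $e^{a\rho-\rho^2/2}\le C\epsilon$ for each fixed $a$.

Put $\psi_m=e^{\tilde u_m}$, so that $e^{-\rho}\le\psi_m\le e^\rho$. For $x\in Q'$ we have $A_mx\in B_\rho$ and $\bar f(x)=\prod_m\psi_m(A_mx)$.

**Truncation of the product.** Expand $\psi_m=\sum_j\phi_{\sigma_j}*\nu_{m,j}$ by Proposition A.1, noting that $\sigma_j\le1/\rho$. The sum $\Psi_{m,j}=\mathcal L_{\sigma_j,B_\rho}\nu_{m,j}$ has $\lessapprox2^{jk/2}$ terms. By Lemma B.1,
$$
\Psi_{m,j}\le C2^{-j\beta/2}\psi_m\ \text{ on }\mathbb R^k,\qquad |\Psi_{m,j}-\phi_{\sigma_j}*\nu_{m,j}|\le C\epsilon2^{-j\beta/2}\psi_m\ \text{ on }B_\rho .
$$
With $J=\lceil2\log_2N\rceil$, define
$$
F(x)=\sum_{j_1+\dots+j_M\le J}\ \prod_{m=1}^M\Psi_{m,j_m}(A_mx).
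$$
When multiplied out, $F$ has $\lessapprox2^{Jk/2}\lessapprox N^k$ terms.

The sum of $2^{-\beta(j_1+\dots+j_M)/2}$ over all indices is finite. Over the omitted indices it is at most $C\gamma$, where $\gamma=N^{-\beta}J^{M-1}$. Hence
$$
F\le C\prod_m\psi_m(A_m\,\cdot)\ \text{ on }\mathbb R^{d'},\qquad |F-\bar f|\le C\gamma\bar f\ \text{ on }Q'. \tag{B.2}
$$

**Tails and boundary.** Let $W(x)=\prod_i(\mathcal L_{1/\rho,[-R,R]}1)(x_i)$, which has $\lessapprox1$ terms. By Lemma B.1, $W\le C$ everywhere and $|W-1|\le C\epsilon$ on $Q$. Its terms have covariance $I/(2\rho^2)$ and centres in $[-R-1,R+1]^{d'}$. Its integral outside $Q'$ is therefore at most $CR^{d'}e^{-\rho^2}$.

Write the half-spaces defining $D$ as $\{a_l^Tx\ge b_l\}$ with $|a_l|=1$, and discard those containing $Q$. For the others, $a_l^Tx-b_l\le2\sqrt{d'}R\le1/\epsilon$ on $Q$. With $H$ from Lemma B.2, set
$$
\tilde g(x)=W(x)F(x)\prod_lH(a_l^Tx-b_l).
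$$

Let $Q_0=\{x\in Q:a_l^Tx-b_l\ge\epsilon\text{ for all }l\}$. On $Q_0$ we have $|\tilde g-f|\le C\gamma f$, and so $(\sqrt{\tilde g}-\sqrt f)^2\le C\gamma^2f$. The complement of $Q_0$ is covered by four regions, on each of which $\tilde g+f$ has integral at most $C\epsilon$:

- On $Q\setminus D$ we have $f=0$ and $\tilde g\le C\epsilon\bar f$.
- On the slabs $\{x\in Q:0\le a_l^Tx-b_l<\epsilon\}$ we have $\tilde g\le C\bar f$, and $\bar f$ has mass at most $C\epsilon$ by Condition 1(3).
- On $Q'\setminus Q$ we have $\tilde g\le C\bar f$, and $\bar f$ has mass at most $\epsilon$.
- Outside $Q'$ we have $\tilde g\le Ce^{M\rho}W$, and $f$ has mass at most $\epsilon$.

Thus $\|\sqrt{\tilde g}-\sqrt f\|_2\le C\gamma$. Passing to $g=\tilde g/\int\tilde g$ at most doubles this distance.

**The components.** The function $\tilde g$ is a nonnegative combination of $\lessapprox N^k$ Gaussians. Their inverse covariances have the form
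$$
2\rho^2I+2\sum_m\sigma_{j_m}^{-2}A_m^TA_m+\sum_lt_la_la_l^T,\qquad \sum_mj_m\le J,\quad0<t_l\le32\rho^2N^{4\beta}.
$$
This gives the eigenvalue bounds. For $\mathcal P_{\rm ax}$, the sum over $l$ is absent and the matrix is diagonal. Its determinant is then at most $(2\rho^2)^{d'}\prod_m(1+\sigma_{j_m}^{-2})^k\lessapprox2^{kJ}\lessapprox N^{2k}$.

(b) By the semigroup property, $\sum_{j\le J}\phi_{\sigma_j}*\nu_{m,j}=\phi_{\sigma_J}*\bar\nu_m$ for a function $\bar\nu_m$ with $0\le\bar\nu_m\le Ce^\rho$. This partial sum lies between $(1-CN^{-\beta})\psi_m$ and $\psi_m$. Replace $F$ by
$$
\prod_m(\mathcal L_{\sigma_J,B_\rho}\bar\nu_m)(A_mx).
$$
Then (B.2) still holds, and so does the error bound. The function $WF$ factorises over cliques, and all its terms have the same covariance.

Up to a constant factor, a term is determined by the coefficient of $x$ in its exponent. This is $2\rho^2z_0+2\sigma_J^{-2}\sum_mA_m^Tz_m$, where $z_0$ is a centre of $W$ and $z_m$ is a centre of the $m$th factor. The vector $\sum_mA_m^Tz_m$ lies in $(\sigma_J/\rho)\mathbb Z^d\cap B_{M(\rho+1)}$. There are therefore $\lessapprox N^d$ distinct components. ∎

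The next lemma follows the method of Barron and Cover (1991). Fix a ball $B=B_R$ with $R\le n$, and put $\eta_n=n^{-2d-4}$. Let $\mathcal N^S$ consist of the densities that are within $\eta_n$ of some member of $\mathcal M_n^S$, uniformly on $B$.

**Lemma B.4.** *Suppose that the $Y_i$ have a density $f\le n$ supported in $B$.*

*(a) There are $\kappa=\kappa(d)$ and a random variable $Z\ge0$ with $\mathbb EZ\le1$ such that, for all $S\ge1$ and $g\in\mathcal N^S$,*
$$
nh^2(f,g)\le\tfrac12\sum_i\log(f/g)(Y_i)+(\kappa+1)S\log n+Z .
$$

*(b) For any density $g$, the density $g'=(1-1/n)g+\phi_n/n$ satisfies*
$$
\mathbb E\log(f/g')(Y_1)\le C\{h^2(f,g)+1/n\}\log n .
$$

*Proof.* (a) A component allowed in $\mathcal M_n^S$ is below $\eta_n/2$ on $B$ if its mean has norm above $n^C$. Gaussians with the allowed covariances are bounded by $n^C$ and are $n^C$-Lipschitz in $(\mu,\Sigma)$. Here $C$ depends only on $d$. Discretising weights, means and covariances therefore gives a uniform $\eta_n$-net of $\mathcal M_n^S$ on $B$ with at most $n^{\kappa S}$ nonnegative elements.

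Add $2\eta_n$ to each element, and call the resulting set $\mathcal U^S$. For each $g\in\mathcal N^S$ there is $\bar g\in\mathcal U^S$ with $0\le\bar g-g\le4\eta_n$ on $B$. By the Cauchy–Schwarz inequality,
$$
\int\sqrt{f\bar g}\le1-h^2(f,g)+\{4\eta_n\operatorname{vol}(B)\}^{1/2}\le\exp\{-h^2(f,g)+1/n\}.
$$
Define
$$
Z=\sum_{S\ge1}\sum_{\bar g\in\mathcal U^S}n^{-(\kappa+1)S}\Bigl(\int\sqrt{f\bar g}\Bigr)^{-n}\prod_i\sqrt{(\bar g/f)(Y_i)} .
$$
Then $\mathbb EZ\le\sum_Sn^{-S}\le1$. Bound $Z$ below by the term associated with $g$, take logarithms, and use $1+\log Z\le Z$.

(b) We have $f/g'\le n^C$ and $h^2(g,g')\le1/n$. Now apply the inequality
$$
\int f\log(f/g')\le2\{2+\log\|f/g'\|_\infty\}\,h^2(f,g')
$$
of Birgé and Massart (1998, Lemma 5). ∎

We turn to the lower bounds. An *exponential sum* is a finite linear combination of exponentials of polynomials of degree at most two. For $E\subset V$, the *$E$-part* of a polynomial is the sum of its monomials that involve a variable in $E$.

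Grouping the components of a Gaussian mixture by the $E$-parts of their exponents gives
$$
g=\sum_pe^{p}g_p, \tag{B.3}
$$
where components of weight zero are omitted. Each $g_p$ is a positive exponential sum in $x_{V\setminus E}$.

**Lemma B.5.** *Let $g\in\mathcal F_G^S$, and let $\Gamma_1,\dots,\Gamma_r$ be the connected components of $E$. For every $p$ in (B.3), the ratio $g_p/g$ is a product over $l$ of positive functions of $x_{\Gamma_l\cup\partial\Gamma_l}$.*

*Proof.* Exponentials of distinct polynomials without constant term are linearly independent. To see this, restrict them to a generic line through the origin and compare their growth. Hence every exponential sum has a unique decomposition by $E$-parts.

For $A\subset V$, let $g^A$ denote $g$ with the variables outside $A$ set to zero. Any clique meeting $\Gamma_l$ lies in $\Gamma_l\cup\partial\Gamma_l$, and $\partial\Gamma_l$ is disjoint from $E$. The Markov property therefore gives $g=\alpha_0(x_{V\setminus E})\prod_l\alpha_l(x_{\Gamma_l\cup\partial\Gamma_l})$ with positive factors. Substituting this factorisation shows that
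$$
g\prod_lg^{\partial\Gamma_l}=g^{V\setminus E}\prod_lg^{\Gamma_l\cup\partial\Gamma_l}. \tag{B.4}
$$
Both sides are exponential sums.

Decompose $g^{\Gamma_l\cup\partial\Gamma_l}=\sum_{p_l}e^{p_l}a_{l,p_l}(x_{\partial\Gamma_l})$ by $E$-parts. Each monomial of $p_l$ involves a variable of $\Gamma_l$ and no variable of $E\setminus\Gamma_l$. Thus the sum $p_1+\dots+p_r$ determines its summands. Comparing the coefficients of $e^p$ in (B.4), we find $p_1,\dots,p_r$ such that
$$
g_p\prod_lg^{\partial\Gamma_l}=g^{V\setminus E}\prod_la_{l,p_l}.
$$
Dividing by (B.4) gives $g_p/g=\prod_l\bigl(a_{l,p_l}/g^{\Gamma_l\cup\partial\Gamma_l}\bigr)$. ∎

We use the following theorem of Warren (1968). If $m\ge P$, then $m$ real polynomials of degree at most $r\ge1$ in $P$ variables realise at most $(4erm/P)^P$ sign vectors in $\{-1,1\}^m$. The device of making exponentials polynomial by restricting to an integer grid is due to Bartlett and Williamson (1996).

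**Lemma B.6.** *There are $c_1\in(0,1]$ and $N_0$, depending only on $d$, with the following property. Let $\emptyset\ne U\subset K\subset V$, let $N\ge N_0$ be an integer, and put $\mathcal Z=\{0,\dots,N-1\}^K$. Then there is $\xi\in\{-1,1\}^{\mathcal Z}$ such that the conditions below, on functions $a,b:\mathcal Z\to(0,\infty)$, imply $t>c_1N^{|U|}/\log N$.*

1. *For each fixed $z_{K\setminus U}$, $a$ is a sum of $t$ exponentials of polynomials of degree at most two in $z_U$.*
2. *$b$ is a product of positive functions, each of which omits at least one coordinate in $K$.*
3. *$\xi_z\{a(z)-b(z)\}>0$ for at least three quarters of the points $z\in\mathcal Z$.*

*Proof.* Let $t_0=\lfloor c_1N^{|U|}/\log N\rfloor$, and consider pairs satisfying the first two conditions with $t\le t_0$. By splitting terms we may take $t=t_0$. Multiplying $b$ by a constant close to $1$ removes any zeros of $a-b$ and preserves its nonzero signs.

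For each $z_{K\setminus U}$, take as variables the exponentials of the coefficients of the $t_0$ polynomials. Since $z$ has nonnegative integer coordinates, $a(z)$ is a polynomial in these variables of degree at most $(1+dN)^2$. Write $b(z)=\prod_{i\in K}b_i(z_{K\setminus\{i\}})$, and take the values of the $b_i$ as further variables. The total number of variables is
$$
P\le\Bigl\{\frac{(d+1)^2c_1}{\log N}+\frac dN\Bigr\}|\mathcal Z| .
$$

By Warren's theorem, $a-b$ has at most $\exp(CP\log N)$ sign vectors, with $C$ depending only on $d$. For $c_1$ small and $N$ large, this is less than $e^{|\mathcal Z|/8}$. By Hoeffding's inequality, a given sign vector agrees with a uniformly random $\xi$ in at least three quarters of the coordinates with probability at most $e^{-|\mathcal Z|/8}$. Some $\xi$ therefore has no such agreement with any of them. ∎

### B.2 Proofs of main results

*Proof* [Theorem 2.1 and Corollary 2.2]. For large $S$, apply Lemma B.3(a) with $N=S^{1/k}/(C\log S)^C$. For bounded $S$, use $h\le1$. For the corollary, the triangle inequality gives
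$$
h(f_0,\widehat f^*)\le2h(f_0,\widehat f^P)+\inf_{g\in\mathcal F^S}h(f_0,g)+1/n,
$$
and Theorem 2.1 bounds the infimum. ∎

*Proof* [Theorem 2.3]. We may assume that $n$ is large. Condition 1(3) gives $f_0(x)\le C\exp(-|x|^{1/L}/2)$. Choose $R\lessapprox1$ so that $f_0$ has mass at most $n^{-2}$ outside $B=B_R$. Let $f$ be $f_0$ conditioned on $B$, so that $h^2(f_0,f)\le n^{-2}$.

With probability at least $1-1/n$ all observations lie in $B$, and on this event they are conditionally a sample from $f$. Since $h\le1$ and $\widehat S\le n$, it suffices to bound $\mathbb Eh^2(f,\widehat f^{\rm pen})$ and $\mathbb E\widehat S$ under sampling from $f$.

Apply Lemma B.3(a) to $f_0$ with $N=n^{1/(2\beta+k)}$, and form $g'$ as in Lemma B.4(b). Both $N^2$ and $N^{4\beta}$ are polynomially smaller than $n^2$. Hence $g'\in\mathcal M_n^{S'}$ for some $S'\le n$ with $S'\lessapprox N^k$.

Take $\lambda=2\kappa+4$. Lemma B.4(a) and the definition of the estimator give
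$$
nh^2(f,\widehat f^{\rm pen})+\widehat S\log n\le\tfrac12\sum_i\log(f/g')(Y_i)+\tfrac\lambda2S'\log n+\tfrac12+Z .
$$
By Lemma B.4(b), the right side has expectation $\lessapprox nN^{-2\beta}+N^k=2n^{k/(2\beta+k)}$. This proves both claims. ∎

*Proof* [Theorem 2.4]. Make the same reduction to $f$ and $B$. We first show that $\mathcal C_v\subset\mathcal N^S$ for some $S\lessapprox1/v$.

Take a member of $\mathcal C_v$ and round every standard deviation down to a power of two. A Gaussian is a location mixture of Gaussians with any smaller covariance. The given density is therefore a convex combination of $\lessapprox1$ densities of the form $\phi(\cdot;0,\Sigma)*\nu$. Here $\nu$ is a probability measure, and $\Sigma$ is diagonal with $(v^2/4)I\preceq\Sigma\preceq I$ and $\det\Sigma\ge4^{-d}v^2$.

To each of these apply Lemma B.1 in the coordinates $\Sigma^{-1/2}x$, with $\sigma=1$, $\rho=\log n$ and $U=\Sigma^{-1/2}B$. This gives $\lessapprox1/v$ Gaussians of covariance $\Sigma/2$, with error at most $Cv^{-1}e^{-\rho^2/2}$ on $B$. Their total weight is at most $1+2^de^{-\rho^2}$. Divide the weights by this number, and put the missing mass on a very distant Gaussian of covariance $I$. For large $n$, the combined mixture lies in $\mathcal M_n^S$ and has error below $\eta_n$ on $B$. This proves the inclusion.

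Next apply Lemma B.3(a) with $N=v^{-1/k}/(C\log n)^C$. For large $C$ this gives $g\in\mathcal C_v$ with $h(f_0,g)\lessapprox v^{\beta/k}$. The density $g'$ of Lemma B.4(b) also lies in $\mathcal C_v$, because $\phi_n$ is a location mixture of $\phi_1$. Comparing the likelihoods of $\widehat f_v$ and $g'$ in Lemma B.4 yields
$$
\mathbb E\,h^2(f,\widehat f_v)\lessapprox v^{2\beta/k}+(nv)^{-1}=2n^{-2\beta/(2\beta+k)} .\qquad∎
$$

*Proof* [Theorem 3.1]. Let $N=C_2S^{1/d}\log S$ with $C_2$ large. Put $\eta=N^{-\beta}/2$, $b=\{4d(\beta+1)\log N\}^{1/2}$ and $\ell=b/N\le1$. Define
$$
f_0(x)\propto\phi_1(x)\prod_{j=1}^d(1+\eta\cos Nx_j).
$$
The integral of the right side lies in $[1,2^d]$. The function $\log(1+\eta\cos Nt)$ is bounded in $C^\beta(\mathbb R)$ uniformly in $N$. Hence $f_0\in\mathcal P_G(\beta,L)$ for $L\ge L_0$.

Let $g$ have covariances $\lambda_s\Sigma$. Let $\theta$ be a unit eigenvector for the largest eigenvalue of $\Sigma$, and choose $j$ with $\theta_j^2\ge1/d$. The operator
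$$
\mathcal Tf(z)=\int f(x)\,\phi_\ell(x-z)\,e^{\mathrm iNx_j}\,dx
$$
is a contraction on $\mathbb L_1$. For any covariance $\Lambda$ and frequency $\zeta$,
$$
\Bigl|\int\phi(x;\mu,\Lambda)\phi_\ell(x-z)e^{\mathrm i\zeta^Tx}dx\Bigr|=\phi(z;\mu,\Lambda+\ell^2I)\exp\bigl\{-\tfrac12\zeta^T(\Lambda^{-1}+\ell^{-2}I)^{-1}\zeta\bigr\}. \tag{B.5}
$$

**Control of $\mathcal Tf_0$.** Expand the cosines into exponentials. Exactly one term cancels the frequency of $\mathcal T$, and it contributes at least $c\eta$ on $[0,1]^d$. Every other term has $|\zeta|\ge N$ in (B.5), and contributes at most $e^{-b^2/4}\le N^{-\beta-1}$. Thus $|\mathcal Tf_0|\ge c\eta-CN^{-\beta-1}$ on $[0,1]^d$.

**Control of $\mathcal Tg$.** Call a component with covariance $\Lambda$ *wide* if $\|\Lambda\|\ge\ell^2$, and *narrow* otherwise. A wide component has $(\Lambda^{-1}+\ell^{-2}I)^{-1}\succeq(\ell^2/2)\theta\theta^T$. By (B.5), its transform has $\mathbb L_1$ norm at most $e^{-b^2/(4d)}=N^{-\beta-1}$.

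For a narrow component, consider the cube of side $2b\ell$ centred at its mean. By (B.5), its transform has $\mathbb L_1$ norm at most $2de^{-b^2/4}$ outside this cube. The cubes have total volume at most $S(2b\ell)^d$, which is at most $1/2$ when $C_2$ is large.

Let $U$ be the part of $[0,1]^d$ outside all the cubes. For large $C_2$,
$$
\|f_0-g\|_1\ge\int_U\bigl(|\mathcal Tf_0|-|\mathcal Tg|\bigr)\ge c\eta-CN^{-\beta-1}\ge cN^{-\beta}.\qquad∎
$$

*Proof* [Theorem 3.2]. We first prove (3.3). Fix an elimination scheme with $\sum_i|V_i|=\tau=\tau(G)$. Its cliques are distinct, because $V_i\subset K_i$ while $V_i\cap K_j=\emptyset$ for $j>i$. Let $N=\lceil C_3S^{1/\tau}\log S\rceil$, with $C_3$ so large that $N\ge\max\{N_0,3\}$ and
$$
(c_1N/\log N)^\tau>S. \tag{B.6}
$$

**The target.** Put $\eta=N^{-\beta}$. Let $\xi^i$ be the signs given by Lemma B.6 for $V_i\subset K_i$. Let $\chi_i$ be a fixed smooth function with values in $[0,1]$, supported in $(0,1)^{K_i}$ and equal to $1$ on $[1/4,3/4]^{K_i}$. Define
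$$
u_i(y)=\eta\sum_z\xi^i_z\,\chi_i(Ny-z),\qquad f_0(x)=Z_0^{-1}\phi_1(x)\exp\Bigl\{\sum_{i=1}^qu_i(x_{K_i})\Bigr\},
$$
where $Z_0$ normalises. The $u_i$ are bounded in $C^\beta$ uniformly in $N$. Hence $f_0\in\mathcal P_G(\beta,L)$ for $L\ge L_0$, and $f_0\ge c_2>0$ on $[0,1]^d$.

Suppose that some $g\in\mathcal F_G^S$ has $\|f_0-g\|_1\le2^{-d-3}c_2\eta$. Call $x\in[0,1]^d$ *bad* if $|\log(g/f_0)(x)|\ge\eta$. At a bad point $|g-f_0|\ge c_2\eta/2$, so the bad set has volume at most $2^{-d-2}$.

**Every group splits.** Fix $i$ and an $E_i$-part $p$ occurring in $g$. Let $t$ be the number of $E_{i+1}$-parts $p'$ occurring in $g$ whose $E_i$-part is $p$. We claim that
$$
t>c_1N^{|V_i|}/\log N. \tag{B.7}
$$

For $z\in\{0,\dots,N-1\}^{K_i}$, let $x(z)$ have coordinates $(z+s)/N$ on $K_i$ and coordinates $y$ elsewhere. Here $s\in[1/4,3/4]^{K_i}$ and $y\in[0,1]^{V\setminus K_i}$. If $z$, $s$ and $y$ are independent and uniform, then $x(z)$ has density at most $2^d$. We can therefore fix $s$ and $y$ so that at most a quarter of the points $x(z)$ are bad. Set
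$$
a(z)=\frac{g_p}{\phi_1}(x(z)),\qquad b(z)=Z_0^{-1}\,\frac{g_p}{g}(x(z))\,\exp\Bigl\{\sum_{j\ne i}u_j\bigl(x(z)_{K_j}\bigr)\Bigr\}.
$$
We check the three conditions of Lemma B.6.

1. We have $g_p=\sum_{p'}e^{p'-p}g_{p'}$. This sum has $t$ terms, and each $g_{p'}$ is positive and does not depend on $x_{V_i}$. Division by $\phi_1$ only changes the quadratic exponents.
2. By Lemma B.5 and (3.1), $g_p/g$ is a product of positive functions that each omit a coordinate in $K_i$. Each $u_j$ with $j\ne i$ also omits one, since $K_i$ and $K_j$ are distinct maximal cliques.
3. We have $\log\{a(z)/b(z)\}=\eta\xi^i_z+\log(g/f_0)(x(z))$. This has the sign of $\xi_z^i$ whenever $x(z)$ is not bad.

This proves (B.7).

**Counting.** There is one $E_1$-part, since $E_1=\emptyset$, and there are at most $S$ distinct $E_{q+1}$-parts. Applying (B.7) at every stage gives
$$
S\ge\prod_{i=1}^q\frac{c_1N^{|V_i|}}{\log N}\ge\Bigl(\frac{c_1N}{\log N}\Bigr)^\tau ,
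$$
which contradicts (B.6). Hence $\|f_0-g\|_1\ge cN^{-\beta}$ for all $g\in\mathcal F_G^S$, proving (3.3).

For (3.2), repeat the argument with the one-step scheme in which $V_1=K_1$ is a largest clique, and with $k$ in place of $\tau$. Now $g_p=g$, so Lemma B.5 is not needed and the argument applies to every $g\in\mathcal F^S$. ∎

*Proof* [Corollary 3.3]. The upper bounds follow from Theorem 2.1 and from Lemma B.3(b) with $N=S^{1/d}/(C\log S)^C$. The lower bounds follow from Theorems 3.1 and 3.2 and Proposition A.2(i). The inequality $\|f-g\|_1\le2\sqrt2\,h(f,g)$ transfers each bound to the other distance. ∎
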